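\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sX}{\mathsf{X}}
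\newcommand{\sY}{\mathsf{Y}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\zz}{^{\top}}
\newcommand{\op}{_{\mathrm{op}}}
\newcommand{\hs}{_{\mathrm{HS}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Nearly Tight Complexity Result for Randomized Newton-Type Methods on Quadratic Matrix Problems with a H\"older Penalty or a Semidefinite Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization, over symmetric matrices of order $n$, of a quadratic function with Hessian $\cI\preceq\cA\preceq\kappa\cI$ plus the penalty $\nu\norm{U_+}^{1+\alpha}/(1+\alpha)$, whose gradient is $\alpha$-H\"older continuous. A method accesses $\cA$ only through products and exact solves with $\cA+\cD$, where $\cD\succeq0$ is any operator of its choice. Suppose that the minimizer has norm at most one, the linear term has norm at most $\kappa$, and a point within distance $\varepsilon\le1/200$ of the minimizer is required. We prove that the optimal number of queries is
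$\min\{\sqrt n,\sqrt\kappa,(\nu\varepsilon^{\alpha-1})^{1/(1+\alpha)}\}$
up to logarithmic factors, whenever this quantity is large. The lower bound holds for all randomized methods. The case $\nu=\infty$ shows that, in this model, the $\sqrt n$ iteration bound of interior point methods for convex quadratic semidefinite programming is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

Let $\bS^n$ be the space of real symmetric matrices of order $n$ with the Frobenius norm $\norm{\cdot}$, and let $U_+$ be the positive semidefinite part of $U$. We consider the problem
\begin{equation}\label{opt:main}
\min_{U\in\bS^n} f(U)=\frac12\ip{U,\cA U}+\psi(U)-\ip{B,U},\qquad
\psi(U)=\frac{\nu}{1+\alpha}\norm{U_+}^{1+\alpha}.
\end{equation}
Here $\alpha\in(0,1]$, $\nu\in(0,\infty]$, and $\cA$ is a self-adjoint operator on $\bS^n$. For $\nu=\infty$, the function $\psi$ is the indicator of $\{U\preceq0\}$, and \eqref{opt:main} is a convex quadratic semidefinite program. We denote the minimizer by $U^*$ and call $(\cA,B)$ \emph{admissible} if
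\[
\cI\preceq\cA\preceq\kappa\cI,\qquad \norm{B}\le\kappa,\qquad \norm{U^*}\le1 .
\]

For finite $\nu$, the function $f$ is strongly convex, and $\norm{\nabla f(U)-\nabla f(V)}\le(\kappa+2\nu)\norm{U-V}^\alpha$ whenever $\norm{U-V}\le1$. Chen, Kelley and Wang \cite{CKW25} showed that, on functions with these two properties, gradient descent with a fixed stepsize reaches distance $\varepsilon$ from the minimizer in $O(\log(\varepsilon^{-1})\varepsilon^{2\alpha-2})$ iterations. They improved the exponent in \cite{CKW26}. The test problem of \cite{CKW25} is a quadratic plus a power of the positive part of a vector, and \eqref{opt:main} is a matrix counterpart of it. In such problems the nonlinear term is explicit, and the usual remedy for slow convergence is to solve linear systems, as Newton's method does. We ask how much any such remedy can achieve.

\begin{definition}\label{def:method}
A \emph{Newton-type method} is given $B$ and $n,\kappa,\alpha,\nu,\varepsilon$. It accesses $\cA$ only through the queries
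\[
R\mapsto\cA R\qquad\text{and}\qquad(\cD,R)\mapsto(\cA+\cD)^{-1}R,
\]
where $R\in\bS^n$ and $\cD$ is any self-adjoint positive semidefinite operator on $\bS^n$. The answers are exact. Each query, and the output $\hat U$, is an arbitrary Borel function of the data, the earlier answers and a random seed. We write $m^*$ for the least number of queries with which some method achieves $\norm{\hat U-U^*}\le\varepsilon$ with probability at least $1/2$ on every admissible problem.
\end{definition}

Three kinds of upper bounds are classical. Interior point methods take $O(\sqrt n)$ iterations per digit of accuracy \cite{NN94}, and Douglas--Rachford splitting takes $O(\sqrt\kappa)$ \cite{GB17,LM79}. Smoothing \cite{Nes05} exploits an explicit nonsmooth term; see \cite{XD26} for the H\"older case and a matching bound for deterministic matrix--vector methods. The exponent $1/2$ in the interior point bound has been lowered for $\ell_p$ regression \cite{AKPS} and for quadratic programs with M-matrices \cite{Vladu}, and \cite{Vladu} asks whether it can be lowered more generally.

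The published lower bounds that we know of restrict either the method or the queries. Those in \cite{DNT08,TY96} concern particular families of interior point methods, and those in \cite{AS17} concern second-order methods for finite sums with a prescribed form of the iterates. Bounds for arbitrary randomized methods are available when only products are allowed \cite{DEM26,Shamir26,SER18}. Their hard problems are quadratic, so a single solve finds the minimizer.

Our contribution is to determine $m^*$ up to logarithmic factors. Put
\begin{equation}\label{eq:K}
K=\min\Big\{\sqrt n,\ \sqrt\kappa,\ (\nu\varepsilon^{\alpha-1})^{1/(1+\alpha)}\Big\}.
\end{equation}
For $\varepsilon\le1/200$ and large $K$, Theorem \ref{thm:lower} gives $m^*\ge cK/\log^{12}K$. Theorem \ref{thm:upper} shows that classical deterministic methods need $O(K)$ queries times one logarithm. Hence neither randomization nor any choice of linearization, regularization or barrier improves the three exponents in \eqref{eq:K}. The result concerns queries, and does not limit algorithms that read the entries of $\cA$. The proof uses matrix variables, and we make no claim for linear programming.

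The proof starts from a chain of which each query uncovers one link, as in \cite{Nes18}, hidden in random directions as in \cite{SER18,WS16}. A linear solve is a global operation, so two further ideas are needed. First, the links are built from random rank-one matrices, which remain hidden for nearly $\sqrt n$ rounds (Section \ref{sec:hide}). Second, the rest of the spectrum is spread over dyadic scales, which lets us reproduce every exact solve with polylogarithmically many spectral projections (Section \ref{sec:sim}).

The following example illustrates Definition \ref{def:method}.

\begin{example}
A gradient step uses one product. A semismooth or smoothing Newton step also uses one solve, in which $\cD$ is a generalized or smoothed Hessian of $\psi$. A splitting method takes $\cD=\omega\cI$, and a barrier method takes the Hessian of its barrier. For $\alpha=1/2$, $\nu=1$ and $n,\kappa\ge\varepsilon^{-2/3}$, we have $K=\varepsilon^{-1/3}$. Thus none of these methods, and no combination of them, converges linearly with a rate independent of $n$ and $\kappa$.
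\end{example}

\section{Construction of Hard Problems}\label{sec:hard}

This section defines a random operator and locates the solution of the associated problem. In Sections \ref{sec:hard}--\ref{sec:sim}, $k$ is a sufficiently large power of two, and
\[
J=1+2\log_2k,\quad n=k^2J^{10},\quad N=\frac{n(n+1)}2,\quad q=kJ^2,\quad\lambda=kJ^3,\quad\eta=n^{-5},\quad\sigma=n^{-C_1}.
\]
The absolute constant $C_1$ is fixed in the proof of Theorem \ref{thm:sim}. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\bS_0$ for the traceless matrices and $\Pi_\sV$ for the orthogonal projector onto a subspace $\sV$. The standard concentration inequalities that we use can be found in \cite{Ver18}.

Let $\bfv_1,\dots,\bfv_{2k}$ be a uniformly random orthonormal system in $\bR^n$. Let $g_1,\dots,g_{2k}$ be independent standard Gaussian elements of $\bS_0$, and put
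\[
a_j=\bfv_j\bfv_j\zz-I/n+\eta g_j,\qquad P_i=\bfv_{2i-1}\bfv_{2i-1}\zz,\qquad Q_i=\bfv_{2i}\bfv_{2i}\zz .
\]
The event $\Omega_0=\{\max_j\norm{\eta g_j}\le n^{-4}\}$ has probability at least $1-e^{-n}$. Let $e_1,\dots,e_{2k}$ be the Gram--Schmidt orthonormalization of
\[
a_1-a_2,\ \ a_1+a_2,\ \ a_3-a_4,\ \ a_3+a_4,\ \ \dots,\ \ a_{2k-1}+a_{2k}.
\]
On $\Omega_0$, the Gram matrix of the $a_j$ is within $3k/n$ of the identity in the Frobenius norm. The QR factorization is Lipschitz in that norm near orthonormal systems, so
\begin{equation}\label{eq:T}
e_l=\sum_jT_{lj}a_j,\qquad\norm{T-T_0}\le Ck/n,
\end{equation}
where $T_0$ is orthogonal and block diagonal with blocks of order two.

Let $\sW=\spn\{I,e_1,\dots,e_{2k}\}$. We define a self-adjoint operator $\cA_0$ as follows.
\begin{itemize}
\item For $1\le i<k$, it has eigenvalue $k^2$ on $e_{2i}+e_{2i+1}$ and eigenvalue $1$ on $e_{2i}-e_{2i+1}$.
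\item It has eigenvalue $k$ on $I$, $e_1$ and $e_{2k}$.
\item The space $\sW^\perp$ is split uniformly at random into $J$ orthogonal subspaces, with fixed dimensions that differ by at most one. On them $\cA_0$ has the eigenvalues $1,2,4,\dots,2^{J-1}=k^2$.
\end{itemize}
The spectral projectors of $\cA_0$ are denoted by $\cE_1,\dots,\cE_J$. Finally, let $\cG$ be an independent standard Gaussian element of the space of self-adjoint operators with the Hilbert--Schmidt norm, conditioned on $\norm{\cG}\hs\le2N$, and put
\[
\cA=\cA_0+\sigma\cG .
\]
The spectrum of $\cA$ lies in $[1/2,3k^2/2]$.

\begin{lemma}\label{le:solution}
There are numbers $c_1,\dots,c_k\in[1,21]$, depending only on $k$, such that
\[
\bar U=-\sum_ic_iQ_i,\qquad\bar Z=k\sum_ic_iP_i,\qquad\bar B=kc_1(P_1-Q_1)
\]
satisfy $\norm{\cA\bar U+\bar Z-\bar B}\le1/n$ on $\Omega_0$.
\end{lemma}

\begin{proof}
We first take $\eta=\sigma=0$ and use the absolute value form of complementarity \cite{MM06}. Put $n_i=n-2i+2$, $\theta_i=(1-2/n_i)^{1/2}$ and $I_i=I-\sum_{l<i}(P_l+Q_l)$. Then
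\[
e_{2i-1}=\frac{P_i-Q_i}{\sqrt2},\qquad e_{2i}=\frac{P_i+Q_i-2I_i/n_i}{\sqrt2\,\theta_i}.
\]
Let $\gamma=(k-1)/(k+1)$. The operator $(\cA_0+k)^{-1}(\cA_0-k)$ maps $e_{2i}$ to $\gamma e_{2i+1}$ for $i<k$, and it annihilates $I$ and $e_{2k}$. Define
\[
c_k=1,\qquad c_i=\frac{c_{i+1}}{\gamma\theta_i}+\frac2{n_i-2}\sum_{l>i}c_l .
\]
By induction $c_{i+1}\le c_i\le(1+3/k)c_{i+1}$, so $1\le c_i\le e^3<21$.

Let $X=\sum_ic_i(P_i-Q_i)$ and $|X|=\sum_ic_i(P_i+Q_i)$. The matrix $|X|$ lies in the span of $I$ and the $e_{2i}$. The recursion says that $\gamma\ip{|X|,e_{2i}}=\sqrt2\,c_{i+1}$ for $i<k$. Therefore
\[
X=(\cA_0+k)^{-1}(\cA_0-k)|X|+c_1(P_1-Q_1).
\]
Applying $\cA_0+k$ gives $\cA_0(X-|X|)+k(X+|X|)=2\bar B$, that is, $\cA_0\bar U+\bar Z=\bar B$.

On $\Omega_0$, restoring $\eta$ moves the system $(e_l)$ by at most $C\sqrt k\,n^{-4}$ in the Frobenius norm and leaves the matrix of $\cA_0$ in this system unchanged. Since $\norm{\bar U}\le21\sqrt k$, the residual with $\eta$ and $\sigma$ restored is at most $Ck^3n^{-4}+CN\sigma\sqrt k\le1/n$.
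\end{proof}

\section{Information on the Hidden Directions}\label{sec:hide}

This section shows that applying the projectors $\cE_r$ uncovers the matrices $a_j$ only two at a time. We begin with a game about a single hidden matrix.

Let $L\subset\bR^n$ be a subspace of dimension $n'\ge n-2k$, and let $\bfv$ be uniform on its unit sphere. Put $\bar a=\bfv\bfv\zz-I/n$ and $a=\bar a+\eta g$, where $g$ is standard Gaussian in $\bS_0$. A player is told $\norm a$. It maintains a subspace $\sV\subset\bS_0$, initially $\{0\}$, and always knows $\Pi_\sV a$. Write $\varrho=\norm{a-\Pi_\sV a}$. The player makes at most $2kJ$ adaptive moves of two kinds.
\begin{itemize}
\item \emph{Measurement.} It adds an element of its choice to $\sV$ and is told the new $\Pi_\sV a$.
\item \emph{Observation.} It chooses $\beta\in\bR$ and receives $z=b+\beta(a-\Pi_\sV a)$, where $b$ is a uniformly random unit element of $\bS_0$ orthogonal to $\sV+\bR a$. Then $z$ is added to $\sV$. The value $\ip{z,a}=\beta\varrho^2$ is known.
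\end{itemize}
An observation is allowed only if $1-2/n\le\varrho^2\le1$ and the sum of $\beta^2$ over all observations, including the present one, is at most $\lambda^2/n^2$.

\begin{lemma}\label{le:game}
Let $(\beta_s,z_s)$ be the observations. Suppose that at the end the player names a unit element $x\in\bS_0$ and a subspace $\sF\subset\bS_0$ with $\dim\sF\ge N/(2J)$. Then, with probability at least $1-e^{-q}$,
\begin{equation}\label{eq:game}
|\ip{x,a}|\le C\Big(\frac qn+\sum_s|\beta_s|\,|\ip{x,z_s}|\Big)\qquad\text{and}\qquad\norm{\Pi_\sF a}\ge\frac1{4\sqrt J}.
\end{equation}
In particular, $|\ip{x,a}|\le C\lambda/n$.
\end{lemma}

\begin{proof}
The last assertion follows from \eqref{eq:game}, because the $z_s$ are orthogonal and have norm at most $2$. To prove \eqref{eq:game}, we may fix the player's private randomness. Let $u_s=z_s/\norm{z_s}$, let $d_s$ be the codimension of $\sV$ in $\bS_0$ just before observation $s$, and put
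\[
H=\sum_sd_s\beta_su_s .
\]
Then $\tr H=0$, $\norm H\le n\lambda$ and $\sum_sd_s\beta_s^2\le\lambda^2\le n$. We repeatedly use the bound $\bE e^{\ip{u,y}}\le e^{\norm y^2/(2d)}$ for $u$ uniform on the unit sphere of a $d$-dimensional space.

\emph{Step 1: the spectral norm of $H$.} The part of $H$ coming from the terms $\beta(a-\Pi_\sV a)$ has norm at most $\lambda^2$. Call the remaining part $H'$. The number $\norm{z_s}=(1+\beta_s^2\varrho_s^2)^{1/2}$ is known before the observation. So, given $a$ and a unit vector $\bfw$, the quantity $\bfw\zz H'\bfw$ is a sub-Gaussian martingale sum with variance proxy at most $2\lambda^2$. A union bound over a $1/4$-net shows that the event
\[
\Omega=\{\norm H\op\le C\lambda\sqrt n,\ \norm{a-\bar a}\le n^{-4}\}
\]
has probability at least $1-e^{-n}$. On $\Omega$ we have $\norm a\le1$.

\emph{Step 2: a change of measure.} The history consists of $\norm a^2$, the new coordinate of $a$ at each measurement, and the elements $u_s$. Let $\mu$ be the measure on histories that draws each number from Lebesgue measure on $[-1,1]$ and each $u_s$ uniformly from the unit sphere of $\bS_0\cap\sV^\perp$.

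Given $a$, the element $u_s$ is uniform on that sphere conditioned on
\[
\ip{u_s,a}=\xi_s:=\beta_s\varrho_s^2(1+\beta_s^2\varrho_s^2)^{-1/2}.
\]
For an unconditioned $u$, the density of $\ip{u,a}$ at $\xi_s$ is
\[
\pi_s=\frac{\Gamma(d_s/2)}{\sqrt\pi\,\Gamma((d_s-1)/2)\,\varrho_s}(1+\beta_s^2\varrho_s^2)^{-(d_s-3)/2}\ge e^{-d_s\beta_s^2/2},
\]
which is determined by the earlier history. By Bayes' rule, each move therefore conditions $a$ on the value of one more coordinate. By induction, the density of the history given $\bfv$, with respect to $\mu$, is $\ell/\prod_s\pi_s$. Here $\ell$ is the density of $(\Pi_\sV a,\norm a^2)$ given $\bfv$ at the recorded value, with the final $\sV$ held fixed. A noncentral chi-square density with at least three degrees of freedom is bounded by one. Hence $\ell\le\eta^{-2kJ-2}\le e^{Cq}$.

Define $\Lambda=\exp(\bfv\zz H\bfv-\frac12\sum_sd_s\beta_s^2)$. We have $\bfv\zz H\bfv=\ip{H,\bar a}$ and $\norm{\bar a}\le1$. Integrating out the moves from last to first gives $\int\Lambda\,\mathrm d\mu\le2^{2kJ+1}$ for every $\bfv$. Moreover, $\beta_s\xi_s\ge\beta_s^2(1-3/n)$, so on $\Omega$ we have $\ip{H,\bar a}\ge\sum_sd_s\beta_s^2-4$. It follows that $1/\prod_s\pi_s\le e^4\Lambda$ on $\Omega$.

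Let $\mathbb B_H$ be the Bingham law on the unit sphere of $L$, with density proportional to $\exp(\bfv\zz H\bfv)$. For every set $S$ of unit vectors determined by the history, we conclude that
\begin{equation}\label{eq:change}
\Pr(\{\bfv\in S\}\cap\Omega)\le e^{Cq}\sup\mathbb B_H(S),
\end{equation}
where the supremum is over histories with $\norm H\op\le C\lambda\sqrt n$.

\emph{Step 3: the first inequality.} Fix such a history, and let $M=2\Pi_LH\Pi_L/n'$. Then $\norm M\op\le C\lambda/\sqrt n=o(1)$ and $\norm M\le4\lambda$. Choose $\tau$ with $|\tau-1|\le\norm M\op$ such that $\Sigma=(\tau-M)^{-1}$, acting on $L$, has trace $n'$. Let $\bfw$ be a centered Gaussian vector in $L$ with covariance $\Sigma$.

We compare $\mathbb B_H$ with the law of $\bfw/\norm\bfw$, as in \cite{KGM18}. In terms of $r=\bfv\zz\Sigma^{-1}\bfv$, the two densities are proportional to $e^{-n'r/2}$ and $r^{-n'/2}$. Their ratio is proportional to $(re^{1-r})^{n'/2}\le1$. For $\bfv=\bfw/\norm\bfw$, the number $r$ is a quotient of two variables with mean $n'$ and variance $O(n)$. Thus $|r-1|\le C/\sqrt n$ with probability at least $1/2$, and $(re^{1-r})^{n'/2}$ has mean at least $c$. Consequently $\mathbb B_H$ is at most $C$ times the law of $\bfw/\norm\bfw$.

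The identity $\Sigma=\tau^{-1}\Pi_L+\tau^{-2}(M+M^2\Sigma)$ shows that $\Sigma-\Pi_L$ is the traceless part, on $L$, of $\tau^{-2}(M+M^2\Sigma)$. We have $\norm{M^2\Sigma}\le C\lambda^2/\sqrt n\le q$. Since $L$ has codimension at most $2k$ and $\tr H=0$, we also have $|\tr M|\le2k$ and $\norm{M-2H/n'}+\norm{I-\Pi_L}\le C\sqrt k$. Hence
\[
\norm{\Sigma-I-2H/(\tau^2n')}\le Cq .
\]
As $\tr x=0$, this gives $|\ip{x,\Sigma}|\le C(q+|\ip{x,H}|/n)$. For any constant $C'\ge1$, the Hanson--Wright inequality yields
\[
|\bfw\zz x\bfw-\ip{x,\Sigma}|\le CC'q\qquad\text{and}\qquad\norm\bfw^2\ge n/2
\]
outside an event of probability $3e^{-C'q}$. We take $C'$ large enough to absorb the factor in \eqref{eq:change}. The first inequality follows, because $\ip{x,\bar a}=\bfv\zz x\bfv$ and $|\ip{x,H}|\le n^2\sum_s|\beta_s||\ip{x,z_s}|$.

\emph{Step 4: the second inequality.} For uniform $\bfv$ and $y\in\bS_0$, we have $\bE\ip{y,\bar a}^2\ge2\norm{\Pi_Ly\Pi_L}^2/(n(n+2))$. Summing over an orthonormal basis of $\sF$ gives
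\[
\bE\norm{\Pi_\sF\bar a}^2\ge\frac{2(\dim\sF-2kn)}{n(n+2)}\ge\frac1{3J}.
\]
The function $\bfv\mapsto\norm{\Pi_\sF\bar a}$ is $2$-Lipschitz. By concentration on the sphere, it is below $1/(3\sqrt J)$ with probability at most $Ce^{-cn/J}$. The density of $\mathbb B_H$ is at most $e^{2\norm H\op}\le e^{Cn/J^2}$. Now \eqref{eq:change} completes the proof.
\end{proof}

We next describe a process in which a player explores $\cA_0$ in \emph{rounds}. Before round $t$, the player knows $(\bfv_j,a_j)$ for $j\le2t$. It also knows an invariant subspace $\sY_t$ containing $I,e_1,\dots,e_{2t-1}$, and the restriction of $\cA_0$ to $\sY_t$. Initially $\sY_1=\spn\{I,e_1\}$. Put
\[
\sK_t=\sY_t+\bR e_{2t},\qquad\sR_t=(\sY_t+\sW)^\perp .
\]
In round $t$, the player chooses a unit element $y_t\perp\sK_t$. It receives $\cE_1y_t,\dots,\cE_Jy_t$, together with $(\bfv_j,a_j)$ for $j=2t+1,2t+2$. We set
\[
\sY_{t+1}=\sK_t+\spn\{e_{2t+1},\cE_1y_t,\dots,\cE_Jy_t\}.
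\]
One round thus suffices to apply any function of $\cA_0$ to any one element of $\bS^n$. By orthogonal invariance, given the history and all $(\bfv_j,a_j)$, the splitting of $\sR_t$ into eigenspaces is uniformly random. Each of them has dimension $N/J+O(k)$.

\begin{theorem}\label{thm:hide}
Let $t_*\le k/2$. Suppose that before round $t_*$ a randomized player names a unit element $x\in\bS_0$ and a subspace $\sF\subset\bS_0$ with $\dim\sF\ge N/(2J)$. With probability at least $1-e^{-k}$, the event $\Omega_0$ and the following statements hold.
\begin{enumerate}
\item $|\ip{x,a_j}|\le C\lambda/n$ for all $j>2t_*$.
\item $\norm{\Pi_\sF\sum_{j>2t_*}\phi_ja_j}^2\ge(32J)^{-1}\sum_{j>2t_*}\phi_j^2$ for all real $\phi_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the law of one round.} Decompose
\[
y_t=y^K+\sum_{l>2t}\chi_le_l+y^R,\qquad y^K\in\sK_t,\quad y^R\in\sR_t,
\]
and put $w=\sum_{l\ge2t+2}\chi_le_l$. We stop the analysis if the decomposition is not unique or if $y^R=0$. Otherwise the numbers $p_r=\norm{\cE_ry^R}^2/\norm{y^R}^2$ have a Dirichlet law that is independent of the past and of the $a_j$. They all exceed $1/(2J)$ with probability at least $1-e^{-n}$.

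As a function of $p$, choose an orthogonal matrix $(O_{sr})$, with $0\le s<J$ and $1\le r\le J$, such that $O_{0r}=\sqrt{p_r}$. Define
\[
b_s=\sum_rO_{sr}\frac{\cE_ry^R}{\norm{\cE_ry^R}},\qquad
h_s=\sum_rO_{sr}\frac{\cE_rw}{\norm{\cE_ry^R}}=\sum_j\beta_{sj}a_j .
\]
Given $p$, the elements $b_1,\dots,b_{J-1}$ form a uniformly random orthonormal system in $\sR_t\cap(y^R)^\perp$. The element $b_0+h_0$ is a multiple of $y^R+w$, and the sums $b_s+h_s$ determine all $\cE_r(y^R+w)$.

\emph{Step 2: one game for each $j$.} Fix $j>2$ and condition on $(\bfv_l,a_l)$ for $l\ne j$. Then $a_j$ has the law of $a$ in Lemma \ref{le:game}. A player of that game can reproduce all rounds $t$ with $j>2t+2$, as follows.

It first measures all $a_l$ with $l\neq j$. In round $t$ it measures $y_t$. It now knows all inner products among $a_1,\dots,a_{2k}$, $y_t$ and the elements of $\sK_t$. Hence it knows $T$, $\chi$, $y^K$, $\norm{y^R}$ and $y^R+w$. It draws $p$, computes all $\beta_{sl}$, and makes $J-1$ observations with the coefficients $\beta_{sj}$, $s\ge1$. Before observation $s$,
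\[
\sV+\bR a_j+\bR I=\sY_t+\sW+\spn\{y^R,b_1,\dots,b_{s-1}\},
\]
so the random element of the observation has the law of $b_s$. The observation returns
\begin{equation}\label{eq:z}
z_s=b_s+h_s-\Pi_\sV h_s .
\end{equation}
Since $\Pi_\sV h_s$ is known, the player recovers $b_s+h_s$, and then all $\cE_ry_t$.

In the round in which $a_j$ is disclosed, game $j$ ends after measuring $y_t$. A game also stops if an observation would violate its rules. In this way all games are realized on the probability space of the actual process, and each has at most $2kJ$ moves.

\emph{Step 3: no game stops prematurely.} For each $t\le t_*$ and $j>2t$, we apply Lemma \ref{le:game} to game $j$ just after $y_t$ is measured. We use the unit elements best correlated with $a_j$ in $\sV$ and in $\spn\{y_1,\dots,y_t\}$, both of which the player knows. Assume that all these applications succeed, that $\Omega_0$ holds, and that all $p_r$ exceed $1/(2J)$.

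Put $\zeta_{tj}=\ip{y_t,a_j}$, which vanishes for $j\le2t$. We prove by induction on $t$ that no premature stop occurs and that
\begin{equation}\label{eq:ind}
\sum_{t'\le t}\zeta_{t'j}^2\le(C_2q/n)^2\quad\text{for all }j,
\end{equation}
where $C_2$ is twice the constant in \eqref{eq:game}. At the same time we prove that the sums over all observations so far satisfy
\begin{equation}\label{eq:budget}
\sum\beta_{sj}^2\le\lambda^2/n^2\quad\text{for all }j,\qquad\sum\norm{h_s}^2\le k\lambda^2/n^2 .
\end{equation}

Suppose that these claims hold for the rounds before $t$, and let $j>2t$. The elements $y_1,\dots,y_t$ are orthonormal. Consider an observation $z_s$ made in a round $t'<t$. It is orthogonal to $y_1,\dots,y_{t'}$, which lie in $\sV$ at that time. The later $y$'s are orthogonal to $b_s+h_s\in\sY_{t'+1}$. So \eqref{eq:z} gives $|\ip{y,z_s}|\le\norm{h_s}$ for every unit $y\in\spn\{y_1,\dots,y_t\}$. By \eqref{eq:budget}, the sum in \eqref{eq:game} is then at most $\sqrt k\lambda^2/n^2\le q/n$. This proves \eqref{eq:ind} for $j>2t$. For $j\le2t$ it is inherited.

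The other application of Lemma \ref{le:game} gives $\norm{\Pi_{\sK_t}a_j}\le\norm{\Pi_\sV a_j}\le C\lambda/n$ for $j>2t$. By \eqref{eq:T}, $\norm{\Pi_{\sK_t}e_l}\le C\lambda/n$ for $l>2t$. Thus the Gram matrix $G$ of $(e_l-\Pi_{\sK_t}e_l)_{l>2t}$ is within $k/n$ of the identity. The decomposition in Step 1 is therefore unique, with $\chi=G^{-1}(\ip{y_t,e_l})_{l>2t}$. Writing $\zeta_t=(\zeta_{tj})_j$ and extending $\chi$ by zeros, we obtain
\[
\norm{\chi-T_0\zeta_t}\le C(k/n)\norm{\zeta_t},\qquad\norm{y^R}^2\ge1-C\norm{\zeta_t}^2\ge1/2 .
\]
Hence $\norm{\cE_ry^R}^2\ge1/(4J)$. The projectors $\cE_r$ couple $e_l$ only with $e_{l\pm1}$, and $O$ is orthogonal. Using \eqref{eq:T} again, we find that in round $t$
\[
\sum_s\beta_{sj}^2\le CJ\Big(\sum_{|l-j|\le3}\zeta_{tl}^2+\frac{k^2}{n^2}\norm{\zeta_t}^2\Big),\qquad
\sum_s\norm{h_s}^2\le CJ\norm{\zeta_t}^2 .
\]
Summing over the rounds and using \eqref{eq:ind} and $\lambda^2=J^2q^2$ gives \eqref{eq:budget} for large $k$. Finally, an observation lowers $\varrho^2$ by at most $\beta^2$. So throughout round $t$ we have $1\ge\varrho^2\ge\norm{a_j}^2-C\lambda^2/n^2\ge1-2/n$. This closes the induction.

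\emph{Step 4: the two assertions.} For $j>2t_*$, the player of game $j$ knows $x$, $\sF$ and $\Pi_\sF a_l$ for all $l\neq j$. Lemma \ref{le:game} gives the first assertion. It also shows that the Gram matrix of $(\Pi_\sF a_j)_{j>2t_*}$ has diagonal entries at least $1/(16J)$ and off-diagonal entries at most $C\lambda/n$ in absolute value. Since $k\lambda/n=J^{-7}$, the second assertion follows from diagonal dominance. We have excluded $O(k^2)$ events, each of probability at most $e^{-q}$.
\end{proof}

\section{Simulation of Linear Solves}\label{sec:sim}

We now show that a solve with an arbitrary $\cD$ is worth only $O(J^7)$ rounds. The first step is an approximate solver.

\begin{lemma}\label{le:solve}
Suppose that before round $t\le k/4$ the player chooses $\cD\succeq0$. There is a linear operator $\cP$, determined by $\cA_0$, $\cD$ and the history before round $t$, that the player can apply to any element in $O(J^7)$ rounds. With probability at least $1-3e^{-k}$,
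\[
\norm{\cI-\cP(\cA_0+\cD)}\op\le\sigma .
\]
\end{lemma}

\begin{proof}
Let $\sH=\sY_t^\perp$ and $d=\dim\sH$, and let $\cA'$ be the restriction of $\cA_0$ to $\sH$. Eliminating the $\sY_t$ component from $(\cA_0+\cD)X=R$ gives
\begin{equation}\label{eq:schur}
(\cA'+\cD')X'=R',\qquad X'=\Pi_\sH X,
\end{equation}
where $\cD'\succeq0$ and $R'$ are known to the player.

\emph{Step 1: choice of a scale.} Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\cD'$, and put $\mu_0=\infty$ and $\mu_{d+1}=0$. Let $i\le d$ be the largest index with $\mu_i\ge2^{Ji/d}$, and let $\omega=\max\{2^{Ji/d},\mu_{i+1}\}$. Then
\[
1\le\omega\le2^J,\qquad\mu_i\ge\omega\ge\mu_{i+1},\qquad i\le(d/J)\log_2\omega\le i+1 .
\]
Let $\sF_1$ be spanned by the first $i$ eigenvectors of $\cD'$, and $\sF_2$ by the others. Let $\sU_1$ and $\sU_2$ be the spectral subspaces of $\cA'$ for $[0,\omega/4]$ and $[4\omega,\infty)$. If nonzero, they comprise at most $\log_2\omega-1$ and $J-\log_2\omega-2$ eigenspaces, respectively. Each eigenspace has dimension $d/J+O(k)$. Hence, for $\iota=1,2$, either $\sU_\iota=\{0\}$ or
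\begin{equation}\label{eq:dim}
\dim\sF_\iota\ge\dim\sU_\iota+0.9N/J .
\end{equation}

\emph{Step 2: an angle estimate.} We claim that, with the stated probability,
\begin{equation}\label{eq:angle}
\norm{\Pi_{\sF_\iota}u}\ge cJ^{-3/2}\norm u\qquad\text{for all }u\in\sU_\iota,\quad\iota=1,2 .
\end{equation}
We may assume \eqref{eq:dim}. Put $\sF=\sF_\iota\cap\sK_t^\perp$. Every $u\in\sU_\iota$ is an orthogonal sum $u^R+u^W$, where $u^R\in\sU_\iota\cap\sR_t$ and $u^W=\Pi_\sH\sum_{l\ge2t}\chi_le_l$. The interval defining $\sU_\iota$ contains at most one of the eigenvalues $1$ and $k^2$, so we may take $|\chi_{2t}|=|\chi_{2t+1}|$. The projector $\Pi_\sF$ annihilates $\sK_t$, and hence $e_{2t}$ and $a_1,\dots,a_{2t}$. Theorem \ref{thm:hide} and \eqref{eq:T} therefore give
\[
\norm{\Pi_\sF u^W}\ge cJ^{-1/2}\Big(\sum_{l>2t}\chi_l^2\Big)^{1/2}\ge cJ^{-1/2}\norm{u^W}.
\]
Given the history and the $a_j$, the space $\sU_\iota\cap\sR_t$ is uniformly random in $\sR_t$, so it is the range of a Gaussian matrix. The dimension of $\sF\cap\sR_t$ exceeds its dimension by at least $N/(2J)$. The singular values of a standard Gaussian $d_1\times d_2$ matrix with $d_1\ge d_2$ lie within $\sqrt{d_2}+s$ of $\sqrt{d_1}$, with probability at least $1-2e^{-s^2/2}$ \cite{DS01}. We apply this with $s=\sqrt N/(8J)$ to the matrix and to its projection onto $\sF\cap\sR_t$, and obtain
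\[
\norm{\Pi_\sF u}\ge\norm{\Pi_{\sF\cap\sR_t}u^R}\ge cJ^{-1}\norm{u^R}.
\]
Since $\norm{\Pi_\sF u^W}\le\norm{\Pi_\sF u}+\norm{u^R}$, the last two displays imply \eqref{eq:angle}.

\emph{Step 3: a well-conditioned system.} Consider the contractions
\[
\cR=(\omega-\cA')(\omega+\cA')^{-1},\qquad\cS=(\omega-\cD')(\omega+\cD')^{-1}.
\]
Let $x\in\sH$ be a unit element and $\delta=\norm{x-\cR\cS x}\le2$. Write $x=u+w$ with $w=\cD'u/\omega$, so that $\cS x=u-w$. Write $\cS x=u'+w'$ with $w'=\cA'u'/\omega$, so that $\cR\cS x=u'-w'$. Then $\norm{u-u'}=\norm{w+w'}=\delta/2$, and
\[
\ip{u,w}+\ip{u',w'}=\tfrac14\big(1-\norm{\cR\cS x}^2\big)\le\delta/2 .
\]
The first inner product is at least $\norm{\Pi_{\sF_1}u}^2$ and at least $\norm{\Pi_{\sF_2}w}^2$. The second is at least $\dist(u',\sU_1)^2/4$ and at least $\dist(w',\sU_2)^2/4$. By \eqref{eq:angle}, $1\le\norm u+\norm w\le CJ^{3/2}\sqrt\delta$. Thus the singular values of $\cI-\cR\cS$, and of its adjoint $\cI-\cS\cR$, lie in $[cJ^{-3},2]$.

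Equation \eqref{eq:schur} is equivalent to
\[
(\cI-\cS\cR)\big[(\omega+\cA')X'\big]=2\omega(\omega+\cD')^{-1}R' .
\]
We run Richardson's iteration with stepsize $1/4$ on the normal equations, starting from zero. Each step takes $O(1)$ rounds. After a fixed number $O(J^6\log(n/\sigma))=O(J^7)$ of steps, we obtain $X''$, linear in $R$, with $\norm{X''-X'}\le\sigma k^{-2}\norm{X'}$.

Let $\cA_1$ be the known operator that equals $\cA_0$ on $\sY_t$ and the identity on $\sH$. Then $X=(\cA_1+\cD)^{-1}(R+(\cI-\cA')X')$. We define $\cP R$ by this formula with $X''$ in place of $X'$. It satisfies $\norm{\cP R-X}\le\sigma\norm X$, as required.
\end{proof}

An exact answer might carry information in digits that the approximate solver does not produce. The perturbation $\sigma\cG$ rules this out.

\begin{theorem}\label{thm:sim}
Suppose that a randomized method is given $\bfv_1,\bfv_2$, makes $m\le ck/J^7$ exact queries to $\cA$ as in Definition \ref{def:method}, and returns $\hat U$. With probability $1-o(1)$ as $k\to\infty$, uniformly over such methods, $\Omega_0$ holds and
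\begin{equation}\label{eq:out}
|\ip{\hat U,P_i-Q_i}|\le C\lambda\norm{\hat U}/n\qquad\text{for all }i>k/2 .
\end{equation}
\end{theorem}

\begin{proof}
Fix the seed of the method. We construct a player that answers each query in $O(J^7)$ rounds. We then couple its answers with the true ones, for the same $\cA_0$, $\bfv_j$ and $a_j$, so that they all agree with probability $1-o(1)$. The theorem then follows from Theorem \ref{thm:hide}, applied to the normalized traceless part of $\hat U$. Below, the exponents in $n^{O(1)}$ do not depend on $C_1$.

\emph{Step 1: the true conditional law.} Condition on $\cA_0$ and all $(\bfv_j,a_j)$. A history of answers prescribes $\cA$ on a subspace $\sX$, and so confines $\cG$ to an affine space $\mathfrak L$. Let $\cG_*$ be the element of $\mathfrak L$ with least norm. Let $\mathbb G$ be the standard Gaussian law on $\mathfrak L$, centered at $\cG_*$.

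The space $\mathfrak L$ is parametrized by the compression $\cA_\perp$ of $\cA$ to $\sX^\perp$. A product imposes a linear condition on $\cA_\perp$. After elimination of the $\sX$ component, a solve takes the form $(\cA_\perp+\cD_\perp)u=r$, where $\cD_\perp$ and $r$ are known and $\cA_\perp+\cD_\perp\succeq\cI/2$. If $r=0$, nothing is learned. Otherwise, the map $\cA_\perp\mapsto u$ has differential $\Delta\mapsto-(\cA_\perp+\cD_\perp)^{-1}\Delta u$. By the coarea formula, conditioning on $u$ restricts the density to the new affine space and multiplies it by $\det(\cA_\perp+\cD_\perp)$.

The logarithm of this determinant varies by at most $8\sigma N^2$ over the ball $\norm\cG\hs\le2N$. If $\norm{\cG_*}\hs\le N$, then $\mathbb G$ gives this ball probability at least $1-e^{-n}$. In that case the true conditional law of $\cG$ is within $n^{O(1)}\sigma$ of $\mathbb G$ in total variation. In the true process, $\norm{\cG_*}\hs\le\norm\cG\hs\le N$ holds at all times with probability $1-o(1)$.

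\emph{Step 2: the simulated answer.} The player spends one round per query to keep $\cA_0$ known on $\sX$. It therefore knows $\mathfrak L$. At each query it draws a \emph{fresh} $\cG$ from $\mathbb G$, and in this step and the next, $\cA=\cA_0+\sigma\cG$ refers to that sample. A product is answered exactly in one round.

Consider a solve $(\cD,R)$. Assume that $\norm{\cG_*}\hs\le N$, that $\norm\cG\hs\le2N$, and that the estimate of Lemma \ref{le:solve} holds. Whenever a construction below is undefined, the player answers arbitrarily. The operator $\cM=(\cI+\cD)^{-1}(\cA+\cD)$ satisfies
\[
\cM=\cI+(\cI+\cD)^{-1}(\cA-\cI),\qquad\cM^{-1}=\cI+(\cA+\cD)^{-1}(\cI-\cA),
\]
so both have norm at most $Ck^2$. The history determines $\cM$ on $\sX$. After subtracting a known element of $\sX$ from the solution, we may assume that $(\cI+\cD)^{-1}R\perp\cM\sX$. If $R=0$, the answer is known. Otherwise we rescale so that $\norm{(\cI+\cD)^{-1}R}=1$. The solution $X$ then satisfies
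\begin{equation}\label{eq:new}
\norm X\le Ck^2,\qquad\dist(X,\sX)\ge ck^{-2}.
\end{equation}

Two steps of iterative refinement with $\cP$ produce $\tilde X=X-\cT^2X$, where
\[
\cT=\cI-\cP(\cA_0+\cD)-\sigma\cP\cG .
\]
From the history alone, choose a self-adjoint $\hat\cA$ that agrees with $\cA$ on $\sX$ and has spectrum in $[1/2,3k^2/2]$. Such an operator exists, since $\cA_0+\sigma\cG_*$ is one. The player answers
\[
\hat X=(\hat\cA+\cD)^{-1}\big(R+(\hat\cA-\cA)\tilde X\big)=X-(\hat\cA+\cD)^{-1}(\hat\cA-\cA)\cT^2X .
\]

\emph{Step 3: the answer is exact for a nearby sample.} The residual
\[
r=R-(\cA+\cD)\hat X=(\hat\cA-\cA)(\hat X-\tilde X)
\]
is orthogonal to $\sX$. With $u=\hat X-\Pi_\sX\hat X$, define the self-adjoint operator
\[
\Delta=\frac{r\otimes u+u\otimes r}{\norm u^2}-\frac{\ip{r,u}\,u\otimes u}{\norm u^4}.
\]
It vanishes on $\sX$ and maps $\hat X$ to $r$. Thus $\hat X$ is the exact answer for $\Phi(\cG)=\cG+\Delta/\sigma\in\mathfrak L$.

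The operators $\cP$ and $\hat\cA$ do not depend on the fresh sample. On the convex set $\{\cG\in\mathfrak L:\norm\cG\hs\le2N\}$, the operator $\cT$ and its derivative in $\cG$ are bounded by $n^{O(1)}\sigma$. So $r$ and its derivative are bounded by $n^{O(1)}\sigma^2$, and \eqref{eq:new} gives $\norm u\ge ck^{-2}$. Hence $\Phi$ is within $n^{O(1)}\sigma$ of the identity in the $C^1$ norm on this set. For large $C_1$ it is injective there. Its Jacobian determinant, and the ratio of the Gaussian densities at $\cG$ and $\Phi(\cG)$, differ from one by at most $n^{O(1)}\sigma$. Therefore the law of $\Phi(\cG)$ is within $n^{O(1)}\sigma$ of $\mathbb G$ in total variation.

Suppose that the two histories agree so far, that $\norm{\cG_*}\hs\le N$, and that the estimate of Lemma \ref{le:solve} holds. By Steps 1 and 3, the next answers can be coupled to agree with probability $1-n^{O(1)}\sigma$. We fix $C_1$ so that this probability is at least $1-1/n$. We then fix $c$ so that fewer than $k/4$ rounds are used in total. A union bound over the $m$ queries completes the proof.
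\end{proof}

\section{A Lower Complexity Bound}

We combine Lemma \ref{le:solution} with Theorem \ref{thm:sim}. From now on $n$ is arbitrary, and $K$ is given by \eqref{eq:K}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,K_0>0$ such that, for all $\alpha\in(0,1]$, $\nu\in(0,\infty]$, $\varepsilon\in(0,1/200]$ and all $n,\kappa$ with $K\ge K_0$,
\[
m^*\ge\frac{cK}{\log^{12}K}.
\]
The same bound holds if $\norm{U_+}^{1+\alpha}$ is replaced by $\tr(U_+^{1+\alpha})$ in \eqref{opt:main}.
\end{theorem}

\begin{proof}
Let $k$ be the largest power of two with $kJ^5\le K$. Then $k\ge cK/\log^5K$, and $k/K\to0$ as $K\to\infty$.

We may assume that $n=k^2J^{10}$. Indeed, a smaller problem can be padded with zeros, with $\cA$ extended by the identity. The minimizer is then padded with zeros, and each query reduces by block elimination to one query for the smaller problem.

Put $\rho=6\varepsilon/\sqrt k$, and consider problem \eqref{opt:main} with data $(2\cA,2\rho\bar B)$ from Section \ref{sec:hard}. Queries to $2\cA$ are equivalent to queries to $\cA$, and $\bar B$ is determined by $\bfv_1,\bfv_2$. We work on $\Omega_0$.

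For finite $\nu$, let $W$ be the positive multiple of $\bar Z$ with $\nu\norm W^\alpha=2\rho\norm{\bar Z}$. For the trace penalty, let $W=(2\rho\bar Z/\nu)^{1/\alpha}$. For $\nu=\infty$, let $W=0$. The matrices $\bar U\preceq0$ and $\bar Z\succeq0$ have orthogonal ranges, so in all cases
\[
2\rho\bar Z\in\partial\psi(\rho\bar U+W),\qquad\norm W\le(Ck\varepsilon/\nu)^{1/\alpha}.
\]
Since $\nu\varepsilon^{\alpha-1}\ge K^{1+\alpha}$, we have
\[
k\norm W/\varepsilon\le\big(C(k/K)^{1+\alpha}\big)^{1/\alpha}\le Ck/K=o(1).
\]

Let $r=\cA\bar U+\bar Z-\bar B$ and $E=U^*-\rho\bar U-W$. The optimality condition is $2(\rho\bar B-\cA U^*)\in\partial\psi(U^*)$. Monotonicity of $\partial\psi$ gives
\[
\ip{\cA E,E}\le-\ip{\cA W+\rho r,E}.
\]
By the Cauchy--Schwarz inequality for the inner product defined by $\cA$, we get $\norm E\le Ck\norm W+C\rho\norm r$. Lemma \ref{le:solution} now yields $\norm{U^*-\rho\bar U}\le\varepsilon$ for large $K$. In particular $\norm{U^*}\le127\varepsilon\le1$. Also $\cI\preceq2\cA\preceq3k^2\cI\preceq\kappa\cI$ and $\norm{2\rho\bar B}\le C\sqrt k\le\kappa$. Thus the problem is admissible on $\Omega_0$.

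Suppose that a method makes at most $ck/J^7$ queries, that \eqref{eq:out} holds, and that $\norm{\hat U-U^*}\le\varepsilon$. Then $\norm{\hat U-\rho\bar U}\le2\varepsilon$ and $\norm{\hat U}\le128\varepsilon$. The matrix $Y=k^{-1/2}\sum_{i>k/2}(P_i-Q_i)$ has unit norm, and
\[
\ip{\rho\bar U,Y}\ge\rho\sqrt k/2=3\varepsilon,\qquad|\ip{\hat U,Y}|\le C\sqrt k\,\lambda\varepsilon/n=o(\varepsilon).
\]
This is a contradiction. By Theorem \ref{thm:sim}, the method succeeds with probability $o(1)$ on our random problem conditioned on $\Omega_0$. Hence it succeeds with probability less than $1/2$ on some admissible problem. Since $k/J^7\ge cK/\log^{12}K$, the proof is complete.
\end{proof}

Taking $\nu=\infty$ and $\kappa=n$, and replacing $U$ by $-U$, we obtain the following consequence.

\begin{corollary}\label{coro:sdp}
Consider the problems $\min\{\frac12\ip{U,\cA U}-\ip{B,U}:U\in\bS^n,\ U\succeq0\}$ with $\cI\preceq\cA\preceq n\cI$, $\norm B\le n$ and $\norm{U^*}\le1$. Every randomized Newton-type method that finds $U^*$ to within $1/200$ with probability at least $1/2$ on all of them needs $\Omega(\sqrt n/\log^{12}n)$ queries.
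\end{corollary}

\section{A Matching Upper Bound}

It remains to check that known methods attain each term in \eqref{eq:K} within Definition \ref{def:method}.

\begin{theorem}\label{thm:upper}
Let $\varepsilon\in(0,1/2]$. A deterministic Newton-type method finds $\hat U$ with $\norm{\hat U-U^*}\le\varepsilon$ on every admissible problem \eqref{opt:main} with at most
\[
C_\alpha(1+K)\log\big(n\kappa(1+\nu)/\varepsilon\big)
\]
queries, where $C_\alpha$ depends only on $\alpha$. For $\nu=\infty$, the factor $1+\nu$ is omitted.
\end{theorem}

\begin{proof}
For $\omega\ge1$, consider the Douglas--Rachford iteration \cite{LM79} with $X_0=-B$:
\begin{align*}
U_t&=(\cA+\omega)^{-1}(B+X_t),& V_t&=(\omega+\partial\psi)^{-1}(2\omega U_t-X_t),\\
Z_t&=2\omega U_t-X_t-\omega V_t,& X_{t+1}&=\omega U_t-Z_t .
\end{align*}
It uses one solve per step. Its fixed point has $U=V=U^*$ and $Z=B-\cA U^*$. Let lower case letters denote differences from the fixed point. Then $x_t=(\omega+\cA)u_t$, $x_{t+1}=\omega u_t-z_t$ and $\norm{x_0}\le\omega+\kappa$. Expanding the squares gives
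\begin{equation}\label{eq:dr}
\norm{x_t}^2-\norm{x_{t+1}}^2=2\omega\ip{u_t,\cA u_t}+2\omega\ip{v_t,z_t}+\norm{\cA u_t+z_t}^2 .
\end{equation}
All three terms are nonnegative. It suffices to reach $\norm{x_t}\le\omega\varepsilon$, since then $\norm{u_t}\le\varepsilon$.

If $\omega=\sqrt\kappa$, then $\norm{x_t}^2\le4\kappa\ip{u_t,\cA u_t}$. By \eqref{eq:dr}, $O(\sqrt\kappa\log(\kappa/\varepsilon))$ steps suffice.

Next let $\nu<\infty$ and $\omega=\max\{1,(\nu\varepsilon^{\alpha-1})^{1/(1+\alpha)}\}$. The function $\psi$ is convex, and its gradient is $\alpha$-H\"older continuous with constant $2\nu$. The usual proof of cocoercivity therefore gives
\[
\ip{v_t,z_t}\ge\frac{2\alpha}{1+\alpha}(2\nu)^{-1/\alpha}\norm{z_t}^{1+1/\alpha}.
\]
Suppose that $\norm{x_{t+1}}>\omega\varepsilon$. One of $\omega\norm{u_t}$ and $\norm{z_t}$ is at least $\norm{x_{t+1}}/2$. Our choice of $\omega$ ensures $\omega^2\nu^{-1/\alpha}(\omega\varepsilon)^{1/\alpha-1}\ge1$. So in both cases the right side of \eqref{eq:dr} is at least $c_\alpha\norm{x_{t+1}}^2/\omega$. Hence $C_\alpha\omega\log(\kappa/\varepsilon)$ steps suffice.

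Finally, $\norm{U_+}=\min\{\norm W:W\succeq U\}$. Thus \eqref{opt:main} is equivalent to minimizing the linear function $\tau/2+\nu s/(1+\alpha)-\ip{B,U}$ subject to
\[
\norm U\le2,\quad U\preceq W,\quad\norm W\le r\le s^{1/(1+\alpha)},\quad0\le s\le10,\quad\ip{U,\cA U}\le\tau\le5\kappa .
\]
For $\nu=\infty$, we delete $r,s$ and fix $W=0$. The sum of the standard barriers for these constraints is self-concordant with parameter $n+O(1)$ \cite{NN94}. The feasible set has diameter $O(\kappa)$ and contains a ball of radius $c/\sqrt n$ around $(U,W,r,s,\tau)=(-I/\sqrt n,0,1,4,3\kappa)$. The objective varies by $O(\kappa+\nu)$ on it, or by $O(\kappa)$ if $\nu=\infty$.

Started from this point, the two-stage path-following method of \cite[Section 3.2]{NN94} reaches objective error $\varepsilon^2/2$ in $O(\sqrt n\log(n\kappa(1+\nu)/\varepsilon))$ Newton steps. By strong convexity, the distance to $U^*$ is then at most $\varepsilon$. Once $\cA U$ has been queried, the Hessian of the barrier is a positive multiple of $\cA$ in the $U$ block plus a known positive semidefinite operator. Eliminating the other variables reduces each Newton system to one solve with some $\cA+\cD$, $\cD\succeq0$.

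We use whichever of the three methods has the smallest bound.
\end{proof}

\section{Conclusion}

For problem \eqref{opt:main} with $\varepsilon\le1/200$ and large $K$, we have shown that the number of products and exact linear solves needed by randomized methods is $K=\min\{\sqrt n,\sqrt\kappa,(\nu\varepsilon^{\alpha-1})^{1/(1+\alpha)}\}$ up to logarithmic factors. A polynomial dependence on $1/\varepsilon$, which appears in the bound of \cite{CKW25} for gradient descent, is thus unavoidable for every Newton-type method when $\alpha<1$ and the problem is large and ill-conditioned. In the worst case, a splitting method with one scalar shift is nearly optimal until its cost reaches $\sqrt n$, and an interior point method is nearly optimal from then on. We have not optimized the power of the logarithm. Our argument leaves open whether randomized methods need nearly $\sqrt n$ solves for vector problems with $n$ sign constraints, or for semidefinite programs with a linear objective and linear constraints.

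\end{document}
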